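# Smaller Exact Linear Programs for Polyhedral Stochastic Dominance Constraints with Well-Spread Benchmarks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the size of exact linear programming reformulations of a polyhedral second order dominance constraint with $m$ criteria, $t$ scenarios, and a benchmark with $r$ realizations. Fix $m$ and a rational polyhedron of weights. The reformulation of Homem-de-Mello and Mehrotra checks $N=O(r^m)$ test points and spends $t$ variables on each. For rational data of bit length $L$ we give an exact reformulation of size $O(L^4(N+\omega t))$, where $\omega\le N$ is the width of a partial order on the test points. Suppose that $r,t\le n$ and that $L$ is polylogarithmic in $n$. If the benchmark is well spread, the size drops from $O(n^{m+1})$ to $n^m$ times a polylogarithmic factor, whether or not the scenarios are equally likely. A finely rounded sample from a bounded density on a cube is well spread with high probability, and for $m=1$ no such condition is needed. For $m\ge2$ we show that the exponent $m$ is optimal for well-spread benchmarks, and that the exponent $m+1$ cannot be lowered for arbitrary benchmarks and probabilities.

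**Key Words:** Stochastic Dominance, Linear Programming, Extended Formulations, Sorting Networks, Cutting Plane Algorithms

## 1 Introduction

A random variable $\xi$ dominates $\psi$ in the second order, written $\xi\trianglerighteq_{(2)}\psi$, if
$$\mathbb E(\eta-\xi)_+\le \mathbb E(\eta-\psi)_+\qquad\text{for all }\eta\in\mathbb R .$$
Dentcheva and Ruszczyński (2003) used this relation as a constraint in optimization, and later treated random vectors by comparing all their non-negative linear combinations (Dentcheva and Ruszczyński, 2009). Homem-de-Mello and Mehrotra (2009) let the weights range over a polyhedron $\mathcal P\subseteq\mathbb R^m$ and studied the problem
$$\min\ d^Tx\qquad\text{s.t.}\quad v^TAx\trianglerighteq_{(2)}v^Tc\quad\text{for all }v\in\mathcal P. \tag{ULP}$$
Here the matrix $A$ has realizations $A^1,\dots,A^t$ with probabilities $p_j>0$, and the benchmark $c$ has realizations $c^1,\dots,c^r$ with probabilities $q_l>0$.

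Their main theorem reduces the constraint to finitely many shortfall inequalities, each given by a weight vector and a threshold. We call such a pair a *test point*. For fixed $m$ and $\mathcal P$ there are $N=O(r^m)$ test points. One shortfall variable per test point and scenario then gives a linear program whose size is of order $Nt$, in the following sense.

**Definition 1** *A* formulation *of a set is a system of linear equations and inequalities, possibly with auxiliary variables, whose solution set projects exactly onto that set. Its* size *is the number of constraints plus the number of auxiliary variables.*

Later work developed sampling methods (Hu et al., 2012), an analogue for conditional value-at-risk (Noyan and Rudolf, 2013), primal and dual methods (Dentcheva and Wolfhagen, 2015), stronger cut generation problems (Küçükyavuz and Noyan, 2016), and two-stage decompositions (Noyan et al., 2017). Armbruster and Luedtke (2015) and Light (2026) obtain tractability by changing the dominance relation. To our knowledge, $O(r^mt)$ has remained the best published bound that is polynomial in $r$ and $t$ for the exact constraint. Even for $m=1$, the formulation of Luedtke (2008) has $O(r+t)$ rows but $rt$ variables. The known exception is the univariate case with $r=t$ equally likely scenarios. There dominance is weak majorization, and the sorting networks of Goemans (2015) give size $O(t\log t)$; see also Kaibel and Pashkovich (2011).

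In this paper we show that test points with different weight vectors can share their variables, with no loss of exactness. We order the test points partially and formulate a chain of $h$ of them in size nearly linear in $t+h$, rather than proportional to $th$. For rational data of bit length $L$ the total size is $O(L^4(N+\omega t))$, where $\omega$ is the width of the order (Theorem 1).

The table shows the consequences for fixed $m$, fixed rational $\mathcal P$ and polylogarithmic $L$. The notation $\tilde O$ hides polylogarithmic factors. A benchmark in the unit cube is *well spread* if each slab of width $2/r$ normal to an admissible weight vector contains only polylogarithmically many realizations.

| Instances | Previous size | Size obtained here |
|---|---|---|
| $m=1$, any benchmark | $O(rt)$ | $\tilde O(r+t)$ |
| $m\ge2$, well-spread benchmark | $O(r^mt)$ | $\tilde O(r^{m-1}(r+t))$ |

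Neither line assumes equal probabilities. The second line does restrict the benchmark, and Theorem 2 shows that some restriction is necessary. For $r,t\le n$ and every $\alpha>0$, general instances can require size $n^{m+1-\alpha}$, and well-spread ones can require size $n^{m-\alpha}$. These bounds use no complexity hypothesis. Conditional bounds on running time for the related zonotope containment problem were given by Froese et al. (2026).

The upper bound builds on Goemans' relaxation of a sorting network. The lower bounds use the rectangle covering method of Yannakakis (1991), as in Fiorini et al. (2015), together with the sunflower lemma of Erdős and Rado (1960).

Section 2 constructs the formulation and bounds the width. Section 3 proves the lower bounds. Section 4 applies the chains to cut generation, and Section 5 lists the questions that remain.

## 2 A Chain Formulation of Polyhedral Second Order Dominance

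We first normalize the problem. The constraint in (ULP) is unchanged if $\mathcal P$ is replaced by its closed conical hull (Homem-de-Mello and Mehrotra, 2009, Proposition 1). For rational $\mathcal P$, Carathéodory's theorem writes this cone as a finite union of cones $G\mathbb R^k_+$, where $G$ is an integer matrix with $k\le m$ independent columns. On each piece, the constraint compares $G^TAx$ with $G^Tc$ for all non-negative weights. Formulations of the pieces can be imposed together, and their sizes add up.

We therefore take $\mathcal P=\mathbb R^m_+$. After a translation and a scaling, we also assume that $c^l\in[0,1]^m$. Let $X^j\in\mathbb R^m$ be the outcome in scenario $j$, an affine function of $x$, and let $\mathcal S=\{v\ge0:\sum_kv_k=1\}$. The dominance constraint says that
$$F(v,\eta):=\sum_{j=1}^tp_j(\eta-v^TX^j)_+\ \le\ b(v,\eta):=\sum_{l=1}^rq_l(\eta-v^Tc^l)_+ \tag{1}$$
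on $\mathcal S\times\mathbb R$. Taking $\eta=0$ and unit vectors $v$ shows that it implies $X^j\ge0$.

Let $W$ be the set of points of $\mathcal S\times\mathbb R$ that are uniquely determined by $\sum_kv_k=1$ and $m$ further equations of the form $\eta=v^Tc^l$ or $v_k=0$. These are the test points. They satisfy $0\le\eta\le1$, and $N:=|W|\le\binom{r+m}{m}$. In this notation the known finite reformulation reads as follows.

**Proposition 1** *(Homem-de-Mello and Mehrotra 2009, Theorem 1) If* (1) *holds on $W$, then it holds on $\mathcal S\times\mathbb R$.*

**Proof:** The hyperplanes $\eta=v^Tc^l$ divide the region $\min_lv^Tc^l\le\eta\le\max_lv^Tc^l$ into polytopes with vertices in $W$. On each polytope $b$ is affine and $F$ is convex, so (1) holds in the region. Below the region $F=0$ by monotonicity in $\eta$. Above it, $b$ grows at rate one in $\eta$ and $F$ at rate at most one. $\square$

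Let $L\ge10^4m$ be an integer such that the $p_j$ have a common denominator at most $2^L$, and so do the coordinates of each single test point. If the $p_j$ and the benchmark entries have a common denominator at most $2^{L_0}$, Cramer's rule allows $L=O(m(L_0+\log m))$. The $q_l$ and the $A^j$ may be arbitrary reals.

Put $\varepsilon=L^{-2}$ and define a partial order on $W$ by
$$(v,\eta)\preceq(v',\eta')\iff e^{-\varepsilon(\eta'-\eta)}v\le v'\le e^{\varepsilon(\eta'-\eta)}v. \tag{2}$$
Along a chain the threshold strictly increases, while the weights may drift slowly. Let $\omega$ be the largest number of pairwise incomparable test points.

**Theorem 1** *The dominance constraint* (1) *has a formulation of size $O\big(mL^4(N+\omega t)\big)$, with an absolute implied constant.*

The proof occupies the next two subsections.

### 2.1 Many Thresholds with One Weight Vector

We begin by bounding many univariate shortfalls at once. It is important that the upper bounds $f_i$ below are variables.

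**Lemma 1** *Let $\eta_1<\dots<\eta_h$ be multiples of $2^{-4L}$ in $[0,2)$. The set of $(y,f)\in\mathbb R^t\times\mathbb R^h$ with*
$$\sum_{j=1}^tp_j(\eta_i-y_j)_+\le f_i,\qquad i=1,\dots,h,$$
*has a formulation of size $O(L^3(t+h))$.*

**Proof:** We recall the construction of Goemans (2015). Take a sorting network on $k$ wires with $O(k\log k)$ comparators (Ajtai et al., 1983). For a comparator with inputs $\alpha,\beta$ and outputs $\alpha',\beta'$, impose
$$\alpha'+\beta'=\alpha+\beta,\qquad \alpha'\le\alpha,\qquad\alpha'\le\beta .$$
Require also that the final output be non-decreasing. Let $\mathcal Q_k$ be the resulting set of input-output pairs $(z,z')$. It contains every $z$ paired with its sorted version. The input of each comparator is a convex combination of the two orderings of its output. Hence, on $\mathcal Q_k$, any $s$ entries of $z$ sum to at least $z'_1+\dots+z'_s$.

*Unit weights and consecutive thresholds.* We claim that the inequalities $\sum_j(i-y_j)_+\le f_i$, $i=0,\dots,h$, are formulated by
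$$\begin{aligned}
&(y,y')\in\mathcal Q_t,\qquad g_0+\dots+g_i\le f_i\quad(0\le i\le h),\\
&z=(y'_1,\ y'_2+1,\dots,y'_t+t-1,\ \ g_1,\ g_2+1,\dots,g_h+h-1),\\
&(z,z')\in\mathcal Q_{t+h},\qquad g_0+z'_1+\dots+z'_k\ge\tbinom k2\quad(0\le k\le t+h).
\end{aligned}\tag{3}$$
Suppose that (3) holds, and let $S$ be a set of $s$ scenarios. Summing the first $s$ entries of the first block of $z$ and the first $i$ entries of the second gives
$$\sum_{j\in S}y_j+f_i\ \ge\ \binom{s+i}2-\binom s2-\binom i2=si .$$
Maximizing over $S$ yields $\sum_j(i-y_j)_+\le f_i$.

Conversely, let $\Phi(i)=\sum_j(i-y_j)_+\le f_i$. Set $g_0=\Phi(0)$ and $g_i=\Phi(i)-\Phi(i-1)$, and let both networks sort. Since $\Phi$ is convex, both blocks of $z$ are increasing. The $k$ smallest entries of $z$ thus form initial segments of the two blocks, of some lengths $s$ and $i=k-s$. The last inequality in (3) follows from $y'_1+\dots+y'_s+\Phi(i)\ge si$. This proves the claim.

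*General thresholds.* Scale so that the $\eta_i$ are integers, and expand the gaps $\eta_{i+1}-\eta_i$ in binary. This gives
$$\eta_i=\eta_1+\sum_{s=0}^{4L}2^s\iota_s(i),$$
where $\iota_s(1)=0$ and each $\iota_s$ has increments in $\{0,1\}$. Introduce variables $y_{js}$ with $y_j=\eta_1+\sum_s2^sy_{js}$. Then
$$(\eta_i-y_j)_+\le\sum_s2^s(\iota_s(i)-y_{js})_+ . \tag{4}$$
Equality can be attained for all $i$ simultaneously. If $y_j$ lies between $\eta_k$ and $\eta_{k+1}$, place every $y_{js}$ at the same relative position between $\iota_s(k)$ and $\iota_s(k+1)$. If $y_j\notin[\eta_1,\eta_h]$, use the values at the nearer endpoint and add the remainder to $y_{j0}$. In both cases, for each $i$, no two of the differences $\iota_s(i)-y_{js}$ have opposite signs.

*General weights.* Clear the denominator of the $p_j$ and expand the numerators in binary. Together with (4), this writes the shortfall as a positive combination of $O(L^2)$ shortfalls with unit weights and consecutive thresholds. We use one system (3) for each. Since $t\le2^L$ and $h\le2^{4L+1}$, each system has size $O(L(t+h))$. $\square$

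### 2.2 Chains of Test Points

To let the weight vector vary, we split its displacement into pieces that take only eight values each. Ordinary binary digits do not suffice, because a small displacement can change a high digit.

**Lemma 2** *Let $a$ be an integer in $[0,2^{4L+1})$. There are functions $\Delta_0,\dots,\Delta_{4L+2}$ on the integers of this interval such that*
$$\sum_s\Delta_s(z)=z-a,\qquad|\Delta_s(z)|\le12|z-a|,$$
*and $\Delta_s(z)$ depends on $z$ only through $\chi_s(z):=\lfloor z/2^{s-2}\rfloor\bmod 8$.*

**Proof:** Define
$$g_s(z)=2^s\left\lfloor\frac{\lfloor z/2^{s-2}\rfloor-\lfloor a/2^{s-2}\rfloor+2}{4}\right\rfloor,\qquad\Delta_s=g_s-g_{s+1}.$$
We have $g_0(z)=z-a$ and $|g_s(z)-(z-a)|\le2^s$. Moreover, $g_s(z)=0$ whenever $|z-a|\le2^{s-2}$. In particular $g_{4L+3}=0$, so the sum telescopes. If $\Delta_s(z)\ne0$, then $|z-a|>2^{s-2}$, and $|\Delta_s(z)|\le3\cdot2^s\le12|z-a|$.

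Finally, $g_s$ and $g_{s+1}$ are both functions of $\lfloor z/2^{s-2}\rfloor$, and both increase by $2^{s+1}$ when this integer increases by $8$. $\square$

The functions $\Delta_s$ depend on $a$, but the classes $\chi_s$ do not. A single linear system can therefore let each scenario choose its own reference point $a$.

**Proof of Theorem 1:** By the theorem of Dilworth (1950), $W$ can be partitioned into $\omega$ chains. Fix a chain $(v^i,\eta_i)$, $i=1,\dots,h$. By Proposition 1, it suffices to construct a system of size $O(mL^4(t+h))$ with two properties: it implies (1) on the chain, and it is solvable whenever (1) holds on the chain and all $X^j\ge0$.

*Scaling.* Inequality (1) is positively homogeneous in $(v,\eta)$. If a test point has denominator $Q$, multiply it by $2^{-4L}Q\lceil2^{4L}/Q\rceil\in[1,1+2^{-3L})$. Its coordinates become multiples of $2^{-4L}$ in $[0,2)$.

Before scaling, two thresholds of the chain differ by some $\gamma\ge2^{-2L}$. Afterwards they differ by at least $\gamma/2$, and the weight vectors agree within a factor $e^{\varepsilon\gamma+2^{-3L}}\le e^{2\varepsilon\gamma}$. Keeping the same notation for the scaled points, we obtain
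$$|v^i_k-v^a_k|\le8\varepsilon\,|\eta_i-\eta_a|\,v^a_k\qquad\text{for all }i,a,k. \tag{5}$$

*The system.* Let $\sigma=(k,s)$ range over the $K=m(4L+3)$ pairs with $1\le k\le m$ and $0\le s\le4L+2$. Put $\chi_\sigma(i)=\chi_s(2^{4L}v^i_k)$. With variables $y_j^{\sigma,\chi}$, $\chi=0,\dots,7$, and $f_i^\sigma$, impose
$$\frac1K\sum_\sigma y_j^{\sigma,\chi_\sigma(i)}=(v^i)^TX^j\qquad\text{for all }i,j, \tag{6}$$
$$\sum_jp_j\big(\eta_i-y_j^{\sigma,\chi_\sigma(i)}\big)_+\le f_i^\sigma\qquad\text{for all }i,\sigma, \tag{7}$$
$$\frac1K\sum_\sigma f_i^\sigma\le b(v^i,\eta_i)\qquad\text{for all }i. \tag{8}$$
For fixed $j$, the equations (6) are homogeneous and linear in $8K+m$ quantities. At most $8K+m$ of them imply the others, and we keep only those. For fixed $(\sigma,\chi)$, we formulate the inequalities (7) with $\chi_\sigma(i)=\chi$ by Lemma 1. The total size is $O(KL^3(t+h))$, as required. By convexity of $(\cdot)_+$, the system implies (1) on the chain.

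*Solvability.* Fix a scenario $j$ and write $X=X^j\ge0$. Choose an index $a$ minimizing $|\eta_a-(v^a)^TX|$. Put $\xi=(v^a)^TX$ and $\gamma_i=|\eta_i-\eta_a|$. We claim that
$$\xi\gamma_i\le16\,|\eta_i-\xi|\qquad\text{for all }i. \tag{9}$$
If $\xi\ge4$, then $|\eta_i-\xi|\ge\xi/2$ and $\gamma_i<2$, which gives (9). If $\xi<4$, then (5) gives $|(v^i)^TX-\xi|\le\gamma_i/2$. By the choice of $a$,
$$\gamma_i\le|\eta_i-\xi|+|\eta_a-\xi|\le|\eta_i-\xi|+|\eta_i-(v^i)^TX|\le2|\eta_i-\xi|+\gamma_i/2 .$$
Thus $\gamma_i\le4|\eta_i-\xi|$, and (9) holds again.

For each $k$, let $\Delta_s^k$ be the functions of Lemma 2 for the integer $2^{4L}v^a_k$. For $\sigma=(k,s)$, set
$$y_j^{\sigma,\chi_\sigma(i)}=\xi+KX_k\,2^{-4L}\Delta^k_s(2^{4L}v^i_k).$$
The right side depends on $i$ only through $\chi_\sigma(i)$, so this is well defined. Unused variables are set to zero. The sum formula in Lemma 2 gives (6). By Lemma 2, (5) and (9),
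$$\big|y_j^{\sigma,\chi_\sigma(i)}-\xi\big|\le12KX_k|v_k^i-v_k^a|\le96K\varepsilon\,\xi\gamma_i\le1536K\varepsilon\,|\eta_i-\xi|\le|\eta_i-\xi|,$$
where the last step uses $K\le5mL$ and $L\ge10^4m$.

For fixed $i$, therefore, no two of the numbers $\eta_i-y_j^{\sigma,\chi_\sigma(i)}$ have opposite signs. It follows that
$$\frac1K\sum_\sigma\big(\eta_i-y_j^{\sigma,\chi_\sigma(i)}\big)_+=\big(\eta_i-(v^i)^TX^j\big)_+ .$$
Make this choice for every $j$, and define $f_i^\sigma$ by equality in (7). Then (8) is exactly (1) on the chain. $\square$

Each chain may instead keep its ordinary shortfall variables when that is cheaper, so the size never needs to exceed $O(Nt)$. When $m=1$, the set $W$ is a single chain.

**Corollary 1** *A univariate second order dominance constraint with rational benchmark values and rational scenario probabilities has a formulation of size $O(L^4(r+t))$.*

### 2.3 Well-Spread and Sampled Benchmarks

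From now on implied constants may depend on $m$. For $0<\rho\le1$, let
$$\kappa(\rho)=\max_{v\in\mathcal S,\ \eta\in\mathbb R}\#\{l:|v^Tc^l-\eta|\le\rho\}.$$

**Proposition 2** *We have $\omega=O\big((L^3/\rho)^{m-1}\kappa(\rho)^m\big)$.*

**Proof:** Group the test points by the support of $v$ and by the integers $\lfloor8(\varepsilon\rho)^{-1}\log(v_k/v_{k_0})\rfloor$, where $k$ ranges over the support and $k_0$ is its first element. Non-zero coordinates lie in $[2^{-L},1]$, so there are $O((L^3/\rho)^{m-1})$ groups. Within a group the weight vectors agree within a factor $e^{\varepsilon\rho/4}$. Two members whose thresholds differ by at least $\rho/4$ are therefore comparable.

Consider pairwise incomparable members of one group, and fix one of them, $(v^0,\eta_0)$. If any of them satisfies $\eta=v^Tc^l$, then
$$|(v^0)^Tc^l-\eta_0|\le(e^{\varepsilon\rho/4}-1)+\rho/4\le\rho .$$
At most $\kappa(\rho)$ indices $l$ can thus occur in their defining equations. Hence there are at most $\binom{\kappa(\rho)+m}{m}$ such members. $\square$

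Taking $\rho=1/r$ gives the bound announced in the introduction.

**Corollary 2** *If $\kappa(1/r)\le\kappa$, then* (1) *has a formulation of size $O\big(\kappa^mL^{3m+1}r^{m-1}(r+t)\big)$.*

For a general fixed $\mathcal P$, the slab condition passes to each piece $G\mathbb R^k_+$ with a constant factor loss in $\kappa$, because the columns of $G$ are independent.

**Corollary 3** *Let $r$ points be drawn independently in $[0,1]^m$, and suppose that the projection of each on every $v\in\mathcal S$ has density at most $\phi$. Obtain $c^1,\dots,c^r$ by rounding the coordinates to multiples of $2^{-L_0}\le1/(\phi r)$, and take $L\ge L_0$. With probability at least $1-1/r$, constraint* (1) *has a formulation of size*
$$O\big(L^{4m+1}(r^m+(\phi r)^{m-1}t)\big).$$

**Proof:** Put $\rho=1/(\phi r)$, and take a $\rho$-net of $\mathcal S\times[-1,2]$ in the $\ell_1$ norm with $O(\rho^{-m})$ elements. If a rounded point lies in a slab of half-width $\rho$, the unrounded point lies in the slab of half-width $3\rho$ given by the nearest element of the net. Each point does so with probability at most $6/r$. The probability that at least $\kappa$ points do so is at most $(6e/\kappa)^\kappa$. A union bound gives $\kappa(\rho)=O(\log(2\phi r))=O(L)$ with probability at least $1-1/r$. Now apply Proposition 2 and Theorem 1. $\square$

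The corollary also covers a fixed non-degenerate normal distribution. Condition on the likely event that the sample lies in a cube of side $O(\log r)$, and rescale. This gives $\phi=O(\log r)$.

## 3 Lower Bounds for the Uncertain Linear Program

We now show that the exponent in Corollary 2 is optimal, and that its hypothesis cannot be dropped.

**Theorem 2** *Fix $m\ge2$ and $\alpha>0$. For every sufficiently large $n$ there are two instances of* (1) *with $r,t\le n$ and $L=O(\log n)$, whose decision variables are the entries of $X^1,\dots,X^t$, with the following properties.*

*(a) The first has $p_j=1/t$ and $\kappa(1/r)=O(1)$, and each of its formulations has at least $n^{m-\alpha}$ inequalities.*

*(b) The second has unequal probabilities, and each of its formulations has at least $n^{m+1-\alpha}$ inequalities.*

Fix an integer $D\ge2$. In this section constants may depend on $m$ and $D$. For a large integer $B$, choose distinct primes $\pi_{ik}\in[B,2B]$, where $1\le i\le m$ and $1\le k\le D$. Put
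$$H=B^D,\qquad\Gamma=\{0,\dots,H-1\}^m,\qquad Z=2m^2H,\qquad\Omega=[-Z,Z]^m .$$

### 3.1 Random Subsets of a Grid

A *labeling* $y$ for $a\in\Gamma$ consists of $\pi_{ik}$-periodic functions $y_{ik}:\mathbb Z\to\{-1,0,1\}$ with $y_{ik}(a_i)=0$. In a random labeling, the values on all other residues are independent and uniform. Define
$$\sigma_i(z_i)=\sum_ky_{ik}(z_i),\qquad T(a,y)=\{z\in\Gamma:\ \sigma_i(z_i)=\operatorname{sgn}(z_i-a_i)\text{ for all }i\}.$$
Note that $a\in T(a,y)$.

**Lemma 3** *Let a tournament on $I\subseteq\Gamma$ be given. Suppose that, for every $a\in I$, the set $T(a,y)$ avoids all out-neighbors of $a$ with probability greater than $H^{-m-1}$. Then $|I|=O(\log^{mD}H)$.*

**Proof:** Encode $z\in\Gamma$ by the set of the $mD$ triples $(i,k,z_i\bmod\pi_{ik})$. By the Chinese remainder theorem these sets are distinct. Erdős and Rado (1960) showed that a family of more than $k!(s-1)^k$ sets of size $k$ contains $s$ sets whose pairwise intersections coincide.

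Suppose that $|I|>(mD)!(2h)^{mD}$. Then $I$ contains $2h+1$ points whose residues, at each position $(i,k)$, are either all equal or all different. One of these points, say $a$, has at least $h$ out-neighbors among the others.

In a labeling for $a$, the common residues have label zero. The remaining labels of the out-neighbors are independent and uniform. If an out-neighbor $z$ has $z_i=a_i$, its $i$th condition holds automatically. Otherwise at least one of its labels in coordinate $i$ is free. The events $z\in T(a,y)$ are thus independent, each with probability at least $3^{-mD}$. Hence $(1-3^{-mD})^h>H^{-m-1}$, so $h=O(\log H)$. $\square$

On the sets $T(a,y)$, functions of the signs can be written as sums of univariate functions in short integer directions.

**Lemma 4** *There is a set $U_0$ of $O(1)$ non-zero, non-negative integer vectors with entries $O(B^{2m})$ for which the following holds. Let $y$ be a labeling for $a$, let $\Psi:\{-1,0,1\}^m\to\{-1,0,1\}$, and let $\lambda$ be an affine function with coefficients bounded by $H^{O(1)}$. Then there is a function $G(z)=\sum_{u\in U_0}\varphi_u(u^Tz)$ with*
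$$G(z)\ge\lambda(z)\Psi(\operatorname{sgn}(z-a))\qquad\text{on }\Omega\cap\mathbb Z^m,$$
*with equality on $T(a,y)$, and with $|\varphi_u(k)|\le H^{O(1)}$ for integers $|k|\le Z\|u\|_1$.*

**Proof:** Extend $\Psi$ to a polynomial of degree at most two in each variable. Then $\Psi(\sigma_1(z_1),\dots,\sigma_m(z_m))$ is a sum of $O(1)$ bounded terms. Each term depends on $z_i$ only modulo a product $Q_i$ of two distinct primes $\pi_{ik}$.

For such a term put $Q=\prod_iQ_i$ and $u=(Q/Q_1,\dots,Q/Q_m)$. The residue of $u^Tz$ modulo $Q$ determines every $z_i\bmod Q_i$. The term therefore equals $\psi(u^Tz)$ for a $Q$-periodic function $\psi$. With $u'=u+Qe_i$, where $e_i$ is a unit vector, we have
$$z_i\,\psi(u^Tz)=\frac{(u'^Tz)\,\psi(u'^Tz)-(u^Tz)\,\psi(u^Tz)}Q .$$
So $\lambda(z)\Psi(\sigma(z))$ has the required form. To obtain $G$, add the penalty
$$H^C\sum_i\mathbf 1[\sigma_i(z_i)\ne\operatorname{sgn}(z_i-a_i)]$$
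with a sufficiently large constant $C$. Let $U_0$ consist of the unit vectors and all possible vectors $u$ and $u'$. $\square$

### 3.2 From Affine Functions to Dominance Constraints

An affine function on $\mathcal S\times\mathbb R$ with positive slope $s$ in $\eta$ can be written uniquely as $s(\eta-v^TX)$. We regard it as a realization $X$ with weight $s$. For a list $\mathcal L$ of such functions, let $|\mathcal L|$ denote the sum of their absolute values.

Suppose that two lists $\mathcal B$ and $\mathcal L$ have the same sum, and that $|\mathcal L|\le|\mathcal B|$ everywhere. Their total weights are then equal, and we may normalize the weights to probabilities. Since $f_+=(f+|f|)/2$, the list $\mathcal L$ is a feasible point of (1) for the benchmark $\mathcal B$. The next lemma shows that it suffices to compare the lists for bounded $\eta$.

**Lemma 5** *Let the realizations in $\mathcal B$ and $\mathcal L$ lie in $[-R,R]^m$, and let $M$ be the total weight of both lists. Let $0\le\eta_0\le R$ and $|c_0|\le2MR$, and suppose that $g:=|\mathcal B|-|\mathcal L|-c_0\ge0$ for $|\eta|\le\eta_0$. Put $E=\sum\mathcal B-\sum\mathcal L$. Obtain $\mathcal B'$ by appending $M(\eta\pm\eta_0)$ and $M(\eta\pm5R)$ to $\mathcal B$, and obtain $\mathcal L'$ by appending*
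$$\ell^\pm=2M\eta+E/2\pm\big(M(\eta_0+5R)+c_0/2\big)$$
*to $\mathcal L$. Then the new lists have positive weights and the same sum, and $|\mathcal L'|\le|\mathcal B'|$ everywhere. For $|\eta|\le\eta_0$ we have $|\mathcal B'|-|\mathcal L'|=g$ and $\ell^-<0<\ell^+$.*

**Proof:** The sums agree by construction, and $\ell^\pm$ have slope at least $3M/2$. We have
$$|\ell^+|+|\ell^-|=\max\{|4M\eta+E|,\,J\},\qquad J=2M(\eta_0+5R)+c_0\ge8MR .$$
Since $|E|\le M(|\eta|+R)$, the second entry is strictly larger for $|\eta|\le R$. In that range $\ell^-<0<\ell^+$.

Wherever the maximum is $J$,
$$|\mathcal B'|-|\mathcal L'|\ge g+2M(|\eta|-\eta_0)_+,$$
with equality for $|\eta|\le\eta_0$. The right side is non-negative because $g$ is $M$-Lipschitz in $\eta$. Elsewhere $|\eta|>R$, and every member of $\mathcal L'$ has the sign of $\eta$. There $|\mathcal L'|$ equals the absolute value of the common sum, which is at most $|\mathcal B'|$. $\square$

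### 3.3 Proof of Theorem 2

*Coordinates.* Put $V=2Z+1$ and
$$\tau(z)=z_1+Vz_2+\dots+V^{m-2}z_{m-1}-V^{m-1}z_m .$$
For distinct integer points $z,a\in\Omega$, the sign of $\tau(z)-\tau(a)$ is non-zero and is determined by $\operatorname{sgn}(z-a)$.

In case (a) let $w=\mathbf 1$. In case (b) let $w=(1,\dots,1,w_m)$, where $w_m\in(0,1)$ is determined by $\tau(w)=0$. Identify $(v,\eta)\in\mathcal S\times\mathbb R$ with
$$z=\eta w+m^2Hv-mH\mathbf 1,$$
and put $\eta_0=mH$. Every point of $\Gamma$ arises in this way, with $\eta=\sum_iz_i/\sum_iw_i\in[0,\eta_0]$. Every point with $|\eta|\le\eta_0$ lies in $\Omega$.

*The lists.* Form a multiset $U$ as follows. Take two copies of each $u\in U_0$. For each $i<i'$, add $\sum_{u\in U_0}u_iu_{i'}$ copies of $2e_i-e_{i'}$. The matrix $\sum_{u\in U} uu^T$ is now diagonal. Add unit vectors until it equals $\nu I$, where $\nu=O(B^{4m})$. All members of $U$ satisfy $u^Tw>0$.

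Given $a$ and $y$, take $G$ from Lemma 4. In case (a) its target is $\mathbf 1[z=a]$. In case (b) its target is $|\lambda_a(z)|$, where $\lambda_a(z)=\tau(z)-\tau(a)+\frac12$. Attach $\varphi_u$ to one copy of each $u\in U_0$, and attach the zero function to the other members of $U$. Fix $\theta=H^{-O(1)}$, independently of $a$ and $y$, so that $\theta|\varphi_u|\le\frac14$. With $K_u=Z\|u\|_1$ and integer $k$, define
$$\begin{aligned}
\mathcal B:&\quad \nu(z_i-k), &&1\le i\le m,\ \ |k|\le Z,\\
\mathcal L:&\quad u^Tz-k-\tfrac12-\tfrac\theta2\big(\varphi_u(k+1)-\varphi_u(k)\big), &&u\in U,\ \ -K_u\le k<K_u .
\end{aligned}$$
At integer points of $\Omega$ the signs of these functions do not depend on $(a,y)$. At such points $|\mathcal B|$ equals $\nu\|z\|_2^2$ up to a constant. By telescoping, the contribution of $u$ to $|\mathcal L|$ equals $(u^Tz)^2-\theta\varphi_u(u^Tz)$ up to a constant. Thus, for some $c_1=c_1(a,y)$,
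$$|\mathcal B|-|\mathcal L|-c_1=\theta G\qquad\text{on }\Omega\cap\mathbb Z^m. \tag{10}$$
On each unit cell of $\Omega$, the function $|\mathcal B|$ is affine, while $|\mathcal L|$ and $|\lambda_a|$ are convex. Throughout $\Omega$, therefore, the left side of (10) is at least $0$ in case (a) and at least $\theta|\lambda_a|$ in case (b).

In case (a), put $c_0=c_1$ and $\delta=0$, and let the index $j$ take the single value $1$.

In case (b), let $j\in\{1,\dots,H\}$, and append $H$ *light* functions to $\mathcal L$. The $j$th is $p\eta+\theta\lambda_a$, and the others are $p\eta$. Here $p=H^{-O(1)}$ is chosen so that $\delta:=Hp\eta_0$ satisfies
$$2\delta<\zeta^2,\qquad \zeta:=\theta H^{-m-2}.$$
All light functions have weight $p$, because $\tau(w)=0$. Put $c_0=c_1-\delta$. For $|\eta|\le\eta_0$, the light functions contribute $\theta|\lambda_a|$ to $|\mathcal L|$, up to an error of at most $\delta$. Hence $g\ge0$ in that range, and $g\le2\delta$ on $T(a,y)$.

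In both cases we apply Lemma 5, with one integer $R$ for all $(a,j,y)$. We may take $R=O(H)$ in case (a) and $R=H^{O(1)}$ in case (b). Evaluating (10) at $z=0$ verifies $|c_0|\le2MR$. Neither $\mathcal B'$ nor the weights in $\mathcal L'$ depend on $(a,j,y)$. We have thus obtained a single instance, with one feasible point for each triple $(a,j,y)$.

This instance has $r=\Theta(H)$, $t=O(\nu H)$ and $L=O(\log H)$. In case (a), the weights in $\mathcal L'$ are multiples of $\frac12$ with total $O(\nu H)$. Splitting its members into equal parts of weight $\frac12$ makes the scenarios equally likely and keeps $t=O(\nu H)$. Also, for fixed $i$ and $v$, the projections of the realizations in $\mathcal B$ are spaced one unit apart. Since $R=O(H)$, normalization to the unit cube gives $\kappa(1/r)=O(1)$.

*A matrix of slacks.* For $z\in\Gamma$ and an index $j'$, let $S$ consist of the non-light members of $\mathcal L'$ that are positive at $z$, together with all light members other than the $j'$th. As a set of scenarios, $S$ does not depend on $(a,j,y)$. The inequality
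$$\sum_{\ell\in S}\ell(z)\le\sum_{\beta\in\mathcal B'}\beta(z)_+$$
is linear in the decision variables and follows from (1). Its slack at the point $(a,j,y)$ is
$$\frac{g(z)}2+\sum_{\ell\in S}(-\ell(z))_++\sum_{\ell\notin S}\ell(z)_+ .$$
Only light functions contribute to the two sums. Arrange these slacks in a matrix with rows $(z,j')$ and columns $(a,j,y)$. All its entries are $O(1)$. The *diagonal* entries, those with $(z,j')=(a,j)$, are at least $\theta/2$. For $z\in T(a,y)$, the entry is at most $2\delta$ in the following situations:

- in case (a), if $z\ne a$;
- in case (b), if $j'=j$ and $\tau(z)<\tau(a)$, or if $j'\ne j$ and $\tau(z)\ge\tau(a)$.

We call these entries *small*.

*Covering by rectangles.* Consider a formulation with $f$ inequalities. We may assume $f\le H^{m+1}$. Fix a lift of each of our feasible points. By linear programming duality, the slack of a valid inequality is a non-negative combination of the $f$ slacks of the formulation and the constant $1$ (Yannakakis, 1991). Our matrix is therefore a sum of $f+1$ non-negative matrices of rank at most one.

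Scale the two factors of each non-zero term to have the same maximum, which is then $O(1)$. Each diagonal entry receives at least $\theta/(2f+2)$ from some term. For large $H$, both factors of that term are at least $\zeta$ at this entry. For each term, form the rectangle of the rows and columns whose factors are at least $\zeta$. These rectangles cover all diagonal entries. They contain no small entry, since $\zeta^2>2\delta$.

Fix one rectangle. Let $\mu(a,j)$ be the probability, over a random labeling $y$ for $a$, that it contains the diagonal entry in column $(a,j,y)$. Let $I$ be the set of pairs with $\mu(a,j)>H^{-m-1}$. Every such pair is a row of the rectangle. Distinct pairs in $I$ have distinct first components, since otherwise the rectangle would contain a small entry with $z=a$ and $j'\ne j$.

In case (a), orient the pairs of elements of $I$ arbitrarily. In case (b), direct $(a,j)$ to $(z,j')$ if $j'=j$ and $\tau(z)<\tau(a)$, or if $j'\ne j$ and $\tau(z)>\tau(a)$. This defines a tournament. If $(a,j)\in I$ and the column $(a,j,y)$ belongs to the rectangle, then $T(a,y)$ avoids all out-neighbors of $a$. Lemma 3 gives
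$$\sum_{a,j}\mu(a,j)\le|I|+1=O(\log^{mD}H).$$

Summed over all rectangles, the left side is at least the number of pairs $(a,j)$. This number is $H^m$ in case (a) and $H^{m+1}$ in case (b). So $f+1$ is at least that number divided by $O(\log^{mD}H)$. Finally, $r,t=O(B^{D+4m})$. Take $B$ to be a sufficiently small constant multiple of $n^{1/(D+4m)}$, rounded down, with $D$ large in terms of $m$ and $\alpha$. Both bounds follow. $\square$

## 4 A Cut-Generation Algorithm Based on Chains

The cutting-surface method of Homem-de-Mello and Mehrotra (2009) terminates because no test point is generated twice. Generating whole chains bounds the number of iterations by the width. Assume that $x$ is restricted to a compact set $\mathcal X$, which may include integrality requirements.

**Algorithm 1**

0. Compute $W$, the values of $b$ on $W$, and a partition of $W$ into $\omega$ chains. Start with the master problem $\min\{d^Tx: x\in\mathcal X,\ X^j\ge0\text{ for all }j\}$.
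1. Solve the master problem. If it is infeasible, stop.
2. Evaluate (1) on $W$ at the solution. If no test point is violated, stop.
3. Add the system (6)–(8), in its linear form, for a chain containing a violated test point. Return to Step 1.

**Theorem 3** *Algorithm 1 solves at most $\omega+1$ master problems and ends with an optimal solution or a proof of infeasibility. Given the outcomes $X^j$, each execution of Step 2 takes $O(N+\omega tL)$ arithmetic operations.*

**Proof:** Every master problem is a relaxation, and a chain is never violated after it has been added. With Proposition 1, this proves the first assertion.

Let $X\ge0$, $v^TX<\eta\le1$ and $(v,\eta)\preceq(v',\eta')$. By (2),
$$v'^TX\le v^TX+2\varepsilon(\eta'-\eta)<\eta' .$$
The points at which a scenario has positive shortfall therefore form a final segment of each chain. Binary search finds its beginning in $O(L)$ steps. Cumulative sums of $p_j$ and $p_jX^j$ then evaluate $F$ on a chain of length $h$ in $O(t+h)$ further operations. Summing over the chains completes the proof. $\square$

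## 5 Conclusions

For rational data, the product $Nt$ in the finite reformulation of polyhedral dominance can be replaced by $N+\omega t$, up to a polynomial in the bit length. For fixed $m$, polylogarithmic bit length and a well-spread benchmark, this lowers the exponent from $m+1$ to $m$, which is optimal. For $m\ge2$ no such saving is possible on all instances.

Some questions remain. The instance in Theorem 2(b) uses unequal probabilities. For equally likely scenarios and an arbitrary benchmark, our results place the exponent only between $m$ and $m+1$. Our upper bound depends on the bit length and has large constants, so the saving is asymptotic, and we have not tested the formulation numerically.

## References

M. Ajtai, J. Komlós, and E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica*, 3:1–19, 1983.

B. Armbruster and J. Luedtke. Models and formulations for multivariate dominance-constrained stochastic programs. *IIE Transactions*, 47:1–14, 2015.

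D. Dentcheva and A. Ruszczyński. Optimization with stochastic dominance constraints. *SIAM J. Optim.*, 14:548–566, 2003.

D. Dentcheva and A. Ruszczyński. Optimization with multivariate stochastic dominance constraints. *Math. Programming*, 117:111–127, 2009.

D. Dentcheva and E. Wolfhagen. Optimization with multivariate stochastic dominance constraints. *SIAM J. Optim.*, 25:564–588, 2015.

R. P. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 51:161–166, 1950.

P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 35:85–90, 1960.

S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*, 62(2):17, 2015.

V. Froese, M. Grillo, C. Hertrich, and M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. arXiv:2509.22849, version of September 2026.

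M. X. Goemans. Smallest compact formulation for the permutahedron. *Math. Programming*, 153:5–11, 2015.

T. Homem-de-Mello and S. Mehrotra. A cutting-surface method for uncertain linear programs with polyhedral stochastic dominance constraints. *SIAM J. Optim.*, 20:1250–1273, 2009.

J. Hu, T. Homem-de-Mello, and S. Mehrotra. Sample average approximation of stochastic dominance constrained programs. *Math. Programming*, 133:171–201, 2012.

V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. In *Proceedings of IPCO*, 2011. arXiv:1011.3597.

S. Küçükyavuz and N. Noyan. Cut generation for optimization problems with multivariate risk constraints. *Math. Programming*, 159:165–199, 2016.

B. Light. Tractable relaxations of multivariate stochastic dominance via optimal transport and CVaR. arXiv:2607.29560, 2026.

J. Luedtke. New formulations for optimization under stochastic dominance constraints. *SIAM J. Optim.*, 19:1433–1450, 2008.

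N. Noyan, M. Meraklı, and S. Küçükyavuz. Two-stage stochastic programming under multivariate risk constraints with an application to humanitarian relief network design. arXiv:1701.06096, 2017.

N. Noyan and G. Rudolf. Optimization with multivariate conditional value-at-risk constraints. *Operations Research*, 61:990–1013, 2013.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 43:441–466, 1991.
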